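\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\back}{back}
\DeclareMathOperator{\fwd}{fwd}

\title{Almost Tight Bounds for Deterministic Streaming\\
with Few Solutions in $k$-Extendible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Haba (2019) gave a semi-streaming $O(k \log k)$-approximation for finding a maximum weight independent set of a $k$-extendible system. Their algorithm keeps many independent sets in parallel, whereas for $k$-matchoids a single set suffices for a ratio of $O(k)$. We study how far the number of sets can be reduced. Our results concern deterministic single-pass algorithms that cannot output elements they have discarded, and hold for $1 \leq \ell \leq \log_2 k$.

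For algorithms that update $\ell$ solutions by insertions and evictions and return one of them, the optimal ratio is $\Theta(\ell \cdot k^{1 + 1/\ell})$. In particular, it is $\Theta(k^2)$ for a single solution. If the stored elements only have to be covered by $\ell$ independent sets, and may be regrouped and combined freely, the ratio is still $\Omega(\ell^{-7} k (k/\log k)^{1/\ell})$. Hence, in both models, $\Theta(\log k / \log\log k)$ sets are necessary and sufficient for a ratio of $k \cdot \polylog k$.

\medskip
\noindent\textbf{Keywords:} $k$-extendible systems, streaming, lower bounds, preemptive online algorithms
\end{abstract}

\section{Introduction} \label{sec:introduction}

A basic task in combinatorial optimization is to select a feasible set of maximum weight out of a ground set of weighted elements. The \emph{$k$-extendible} constraints of Mestre~\cite{M06} form a wide class for which the greedy algorithm solves this task up to a factor of $k$. The class includes matchings in $k$-uniform hypergraphs, intersections of $k$ matroids, $k$-matchoids, and knapsack constraints whose item sizes differ by a factor of at most $k$.

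The greedy algorithm sorts its input, and so other methods are needed when the elements arrive in a stream. For several subclasses, it is enough to hold one feasible solution and let new elements evict old ones. Ashwinkumar~\cite{A11} showed that the optimal ratio of such deterministic algorithms for the intersection of $k$ matroids is $(\sqrt{k} + \sqrt{k-1})^2$. The same approach gives a ratio of $4k$ for $k$-matchoids, even with a monotone submodular objective~\cite{CK15,CGQ15}.

The algorithms known for general $k$-extendible constraints look quite different. Crouch and Stubbs~\cite{CS14} obtained a ratio of $(1+\eps)k^2$ by keeping a greedy solution for each one of many weight thresholds and merging these solutions at the end. Feldman and Haba~\cite{FH19} improved the ratio to $O(k \log k)$ by adding a second layer of parallelism, which they named \emph{Modulo $\ell$ Split}. They distribute the weight classes cyclically among $\ell = \log_2 k$ copies of a subroutine, and return the best of the $\ell$ outputs. Altogether they store $O(\log k + \log \rho)$ feasible sets, where $\rho$ is the size of the largest feasible set. It is natural to ask whether this parallelism is needed, or whether one solution, or a constant number of them, could do as well.

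In this paper we show that it is needed, and we determine what each additional solution is worth. An \emph{$\ell$-solution algorithm} holds $\ell$ feasible solutions. It may insert an arriving element into any of them and evict elements from any of them, and it eventually returns one of them (see Section~\ref{sec:preliminaries} for formal definitions).

\begin{theorem} \label{thm:solutions}
For all integers $k \geq 2$ and $1 \leq \ell \leq \log_2 k$, the best approximation ratio of a deterministic $\ell$-solution algorithm for finding a maximum weight set subject to a $k$-extendible constraint is $\Theta(\ell \cdot k^{1 + 1/\ell})$. The upper bound is achieved in polynomial time, and the lower bound holds regardless of running time.
\end{theorem}

For $\ell = 1$, the theorem says that deterministic single-solution algorithms cannot beat the ratio of Crouch and Stubbs by more than a constant factor. This separates $k$-extendible constraints from $k$-matchoids quadratically. At the other end, an $\ell$-solution algorithm matches the $O(k \log k)$ ratio of Feldman and Haba only if $\ell = \Omega(\log k)$. The upper bound is obtained by a modulo $\ell$ split, so this way of using $\ell$ solutions is optimal, up to a constant factor, throughout the range.

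A data stream algorithm may also move stored elements between its solutions and merge them, and the algorithms of~\cite{CS14,FH19} indeed merge. Our second result allows all such operations. An \emph{$(\ell, \beta)$-memory algorithm} is only required to keep its stored elements covered by $\ell$ feasible sets and a buffer of $\beta$ arbitrary elements. The cover may change completely from step to step, and the output may be any feasible set of stored elements.

\begin{theorem} \label{thm:memory}
For all integers $k \geq 2$, $1 \leq \ell \leq \log_2 k$ and $\beta \geq 0$, every deterministic $(\ell, \beta)$-memory algorithm for finding a maximum weight set subject to a $k$-extendible constraint has an approximation ratio of
\[
	\Omega\left(\frac{k}{\ell^7} \cdot \left(\frac{k}{\log k}\right)^{1/\ell}\right) \enspace.
\]
This holds already for instances with $\rho \leq C_k(\beta + 1)$, where $C_k$ depends only on $k$.
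\end{theorem}

The two theorems differ by a factor of $\polylog k$, so the extra freedom does not change the exponent $1 + 1/\ell$. By the bound on $\rho$, for a fixed $k$ this remains true even with a buffer of $o(\rho)$ elements. It follows that the $O(\log k + \log \rho)$ sets of~\cite{FH19} can be reduced to $O(\log k/\log\log k)$ while keeping the ratio at $k \cdot \polylog k$, and that no deterministic algorithm in these models can go asymptotically lower.

Determinism is essential in both theorems. The guarantee of our algorithm holds for the average of its $\ell$ solutions, so one may maintain just a random one of them. Conversely, running all the seeds of a randomized algorithm side by side gives a deterministic algorithm. Thus, for $2^b \leq \log_2 k$, the optimal expected ratio of a single-solution algorithm that uses $b$ random bits in total is $\Theta(2^b k^{1 + 2^{-b}})$.

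\subsection{Additional Related Work}

Haba et al.~\cite{HKFK20} extended the $O(k \log k)$ guarantee to submodular objectives. Feldman et al.~\cite{FNSZ22} proved that semi-streaming algorithms cannot beat the ratio $k$ for the intersection of $k$ matroids accessed through a common oracle, and hence also for $k$-extendible constraints. Buchbinder et al.~\cite{BFLS26} recently proved a lower bound of $\Omega(k^2)$ for the larger class of $k$-set systems, for semi-streaming algorithms that store elements explicitly. These two lower bounds allow much more memory than ours. However, the second cannot extend to $k$-extendible constraints because of~\cite{FH19}, and we know of no published bound for these constraints that is superlinear in $k$, even for a single solution.

Online algorithms with several solutions were studied for independent sets in graphs by Halld\'orsson et al.~\cite{HIMT02}. For preemptive matching, Epstein et al.~\cite{ELSW13} used randomly shifted weight classes, and Chiplunkar et al.~\cite{CTV15} studied algorithms with few random bits.

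\section{Preliminaries and Notation} \label{sec:preliminaries}

We write $S + u$ for $S \cup \{u\}$, $S - u$ for $S \setminus \{u\}$, and $[\ell]$ for $\{1, \dotsc, \ell\}$. An \emph{independence system} $(\cN, \cI)$ consists of a finite ground set $\cN$ and a non-empty family $\cI \subseteq 2^\cN$ closed under taking subsets. The sets of $\cI$ are called \emph{independent} or \emph{feasible}.

\begin{definition}
An independence system is \emph{$k$-extendible} if whenever $S \subseteq T \in \cI$, $u \notin T$ and $S + u \in \cI$, some set $Y \subseteq T \setminus S$ with $|Y| \leq k$ satisfies $(T \setminus Y) + u \in \cI$.
\end{definition}

The elements of $\cN$ arrive one at a time, each with a weight $w(u) > 0$. We denote by $OPT$ an independent set of maximum weight. An algorithm knows $k$, and has a set $M$ of \emph{stored} elements. An element can enter $M$ only upon its arrival, and the output must be an independent subset of the final set $M$.

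\begin{definition}
An \emph{$\ell$-solution algorithm} maintains independent sets $S_1, \dotsc, S_\ell$, initially empty, whose union is $M$. When $u$ arrives, it replaces each $S_j$ with an independent subset of $S_j + u$. Its output is one of the final sets $S_j$.
\end{definition}

\begin{definition}
An algorithm is an \emph{$(\ell, \beta)$-memory algorithm} if, after it processes each element, $M$ is the union of $\ell$ independent sets and a set of at most $\beta$ elements, called the \emph{buffer}.
\end{definition}

Every $\ell$-solution algorithm is an $(\ell, 0)$-memory algorithm. In our lower bounds the algorithm may use unlimited time and unlimited auxiliary information. It may also test the independence of any set of elements that have already arrived, whether stored or not. Since it is deterministic, the instance can be built by an adversary that observes its decisions. All constants hidden by asymptotic notation are absolute. We may therefore assume in the lower bounds that $k$ exceeds a sufficiently large absolute constant.

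\paragraph{Paper Organization:} Section~\ref{sec:algorithm} proves the upper bound of Theorem~\ref{thm:solutions}. Section~\ref{sec:bundles} develops a way to construct $k$-extendible systems adaptively. We use it in Section~\ref{sec:solutions} to prove the lower bound of Theorem~\ref{thm:solutions}, and in Section~\ref{sec:memory} to prove Theorem~\ref{thm:memory}.

\section{Algorithm} \label{sec:algorithm}

In this section we prove the next proposition, which implies the upper bound of Theorem~\ref{thm:solutions}.

\begin{proposition} \label{prop:algorithm}
The final solutions of Algorithm~\ref{alg:split} obey $w(OPT) \leq 8k^{1 + 1/\ell} \cdot \sum_{j = 1}^\ell w(S_j)$.
\end{proposition}

Let $\gamma = (2k)^{1/\ell}$. The \emph{level} of an element $u$ is $c(u) = \lfloor \log_\gamma w(u) \rfloor$, and its rounded weight is $\hat w(u) = \gamma^{c(u)}$. The algorithm splits the levels modulo $\ell$ as in~\cite{FH19}, but serves each residue with a single solution.

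\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Modulo $\ell$ Split with Evictions}} \label{alg:split}
Let $S_1, \dotsc, S_\ell \gets \varnothing$.\\
\For{every arriving element $u$}
{
	Let $j \in [\ell]$ satisfy $j \equiv c(u) \pmod \ell$, and let $H \gets \{v \in S_j \mid c(v) \geq c(u)\}$.\\
	\If{$H + u$ is independent}
	{
		Accept $u$: replace $S_j$ with a maximal independent subset of $S_j + u$ containing $H + u$.
	}
}
\Return{the heaviest set among $S_1, \dotsc, S_\ell$}.
\end{algorithm}

Let $F$ be the set of all the elements ever accepted.

\begin{lemma} \label{lem:evictions}
$\hat w(F) \leq 2 \sum_j \hat w(S_j)$.
\end{lemma}
\begin{proof}
Suppose that accepting $u$ changes $S_j$ to $S'$. Extendibility, applied to $S' - u \subseteq S_j$, gives a set $Y$ of at most $k$ elements such that $(S_j \setminus Y) + u$ is independent and contains $S'$. By maximality this set equals $S'$, so at most $k$ elements are evicted. Their levels are at most $c(u) - \ell$, and thus their total rounded weight is at most $k \hat w(u)/\gamma^\ell = \hat w(u)/2$. Summing over $u \in F$, at most half of $\hat w(F)$ is evicted.
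\end{proof}

The next proof follows a shrinking copy of the optimum, a technique familiar from the analysis of greedy algorithms on $k$-extendible systems~\cite{FHK17,M06}.

\begin{lemma} \label{lem:levels}
For every integer $c$, the number of elements of level $c$ in $OPT$ is at most $k$ times the number of elements of $F$ whose level is in $\{c, c + \ell, c + 2\ell, \dotsc\}$.
\end{lemma}
\begin{proof}
Let $S_j$ be the solution serving level $c$, and let $H_c$ be the current set of its elements of level at least $c$. We maintain a set $Q$ such that $H_c \cup Q$ is independent. Initially, $Q$ consists of the elements of level $c$ in $OPT$.

The set $H_c$ changes only when $S_j$ accepts an element $u$ of level at least $c$, and its new value $H'$ then obeys $H' - u \subseteq H_c$. If $u \in Q$, we delete $u$ from $Q$. Otherwise, we apply extendibility to $H' - u \subseteq (H' - u) \cup Q$ and $u$, and delete the resulting set of at most $k$ elements from $Q$. In both cases the invariant is preserved. By the invariant, an element that is still in $Q$ when it arrives is accepted, and hence deleted. Thus, $Q$ ends up empty, and each acceptance counted by the lemma removes at most $k$ elements from it.
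\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algorithm}]
By the last two lemmata,
\[
	w(OPT) \leq \gamma \hat w(OPT) \leq \gamma k \sum_{u \in F} \hat w(u) \sum_{i \geq 0} (2k)^{-i} \leq 2\gamma k \hat w(F) \leq 4 \gamma k \sum_j w(S_j) \enspace,
\]
and $\gamma \leq 2k^{1/\ell}$.
\end{proof}

\section{Quotas and Bundles} \label{sec:bundles}

Our adversaries attach to each element a list of \emph{quotas}. A quota is a pair $(G, \tau)$, where $G$ is a set of earlier elements and $\tau \geq 0$ is an integer. A set $S$ is independent if $|S \cap G| \leq \tau$ for every quota $(G, \tau)$ of every element of $S$. This defines an independence system, and the independence of a set is determined as soon as its elements have arrived.

Consider an independent set $T$ and an element $u \notin T$. We call a quota $(G, \tau)$ \emph{tight} if $|T \cap G| = \tau$. Let $\back(T, u)$ be the number of elements of $T$ appearing in some quota of $u$. Let $\fwd(T, u)$ be the number of pairs consisting of an element $e \in T$ and a tight quota $(G, \tau)$ of $e$ with $u \in G$.

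\begin{lemma} \label{lem:quotas}
If $\back(T, u) + \fwd(T, u) \leq k$ for all such $T$ and $u$, then the system is $k$-extendible.
\end{lemma}
\begin{proof}
Let $S \subseteq T$ be such that $S + u$ is independent. Put in $Y$ all the elements of $T \setminus S$ appearing in quotas of $u$. Next, consider each pair $e, (G, \tau)$ counted by $\fwd(T, u)$. If $e \notin S$, add $e$ to $Y$. If $e \in S$, then $|S \cap G| \leq \tau - 1$ because $S + u$ is independent. Hence, $(T \setminus S) \cap G$ is non-empty, and we add one of its elements to $Y$. Clearly, $Y \subseteq T \setminus S$ and $|Y| \leq k$.

The set $(T \setminus Y) + u$ obeys the quotas of $u$, since it meets their sets only in elements of $S$. A quota of an element of $T \setminus Y$ can be violated by the addition of $u$ only if it was tight and contains $u$, and in that case $Y$ includes an element of its set.
\end{proof}

The stream is built in \emph{rounds}, each of which presents one \emph{bundle}. Bundles are an adaptive version of the chain of blocks used in~\cite[Section~3]{FNSZ22}. A bundle $X$ consists of $m$ \emph{blocks}, numbered $1, \dotsc, m$ and presented in this order. Each block has $\ell + \beta + 1$ elements. All the elements of $X$ have the same weight, which we call the weight $w(X)$ of the bundle.

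One element of every block will be declared \emph{hidden} when the block ends, and the others will be declared \emph{decoys}. Each element has an \emph{internal} quota $(G, 0)$, where $G$ consists of the earlier elements of its block and the decoys of the earlier blocks of its bundle. An independent set therefore has at most one element in each block. Consequently, when a block ends, an $(\ell, \beta)$-memory algorithm fails to store at least one of its elements. We choose such an element to be the hidden one. Elements may also have \emph{external} quotas, whose sets consist of decoys of earlier bundles.

\begin{observation} \label{obs:bundles}
A stream of bundles has the following properties.
\begin{enumerate}
	\item At the end of every round, all the stored elements are decoys. An independent set contains at most one decoy of each bundle.
	\item $w(OPT) = m \sum_X w(X)$, and $\rho$ is $m$ times the number of bundles.
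	\item Internal quotas contribute at most $m$ to $\back(T, u) + \fwd(T, u)$.
\end{enumerate}
\end{observation}
\begin{proof}
A hidden element is not stored when it is declared hidden, and cannot be stored later. Of any two decoys in a bundle, the earlier appears in the internal quota of the later. This proves the first part. The quotas of hidden elements contain only decoys, so the hidden elements form an independent set. This set meets every block, which proves the second part. Finally, $T$ has at most $m$ elements in the bundle of $u$. Each of those preceding $u$ contributes at most $1$ to $\back(T,u)$, and each of those following $u$ contributes at most $1$ to $\fwd(T,u)$.
\end{proof}

It therefore suffices to keep the system $k$-extendible for a large $m$, while forcing the weight of the output to be a small fraction of the total weight of the bundles.

\section{Lower Bound for \texorpdfstring{$\ell$}{l} Solutions} \label{sec:solutions}

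In this section $\beta = 0$, and
\[
	m = \left\lfloor \frac{k}{4} \right\rfloor \enspace, \qquad
	g = \left\lfloor \frac{k}{6\ell} \right\rfloor \enspace, \qquad
	R = \frac{\ell}{2}\left[\left(\frac{g}{2\ell}\right)^{1/\ell} - 1\right] \enspace.
\]

\begin{proposition} \label{prop:solutions}
For large enough $k$ and $\ell \leq \log_2 k$, every deterministic $\ell$-solution algorithm has an approximation ratio of at least $mR/20$.
\end{proposition}

Let us first see why this completes the proof of Theorem~\ref{thm:solutions}. For large $k$ we have $g/(2\ell) \geq k/(13\ell^2) \geq \sqrt{k}$. Thus, $x = (g/(2\ell))^{1/\ell}$ is at least $\sqrt 2$, which gives $x - 1 \geq x/4$. Moreover, $x \geq k^{1/\ell}/13$ because $13\ell^2 \leq 13^\ell$. Hence, $R \geq \ell k^{1/\ell}/104$. Since $\ell k^{1/\ell} \geq \ln k$, we may also assume $R \geq 5$.

We say that $S_j$ \emph{holds} a bundle if it contains one of its decoys. A \emph{target} is a set of $2g$ bundles. Each new bundle is given at most $\ell$ disjoint targets made of earlier bundles. For each of these targets, the elements of block $i$ of the new bundle get the external quota $(G, i \bmod g)$, where $G$ is the set of all the decoys of the target. This has the following effect.

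\begin{observation} \label{obs:drop}
If $S_j$ holds all the bundles of a target when a round begins, and holds the new bundle when the round ends, then it has dropped at least $g$ bundles of the target during the round.
\end{observation}

Since the thresholds vary between the blocks, few of these quotas can be tight simultaneously. This is what allows a bundle to be targeted many times.

\begin{lemma} \label{lem:extendible_solutions}
If every bundle is targeted at most $g$ times, then the system is $k$-extendible.
\end{lemma}
\begin{proof}
An independent set $T$ has at most $2g$ decoys in each target, so external quotas contribute at most $2g\ell$ to $\back(T, u)$. In a bundle that targets the bundle of $u$, at most $\lceil m/g \rceil$ blocks have a tight quota containing $u$, and $T$ has at most one element in each of them. Thus, external quotas contribute at most $g \lceil m/g \rceil \leq m + g$ to $\fwd(T, u)$. Together with the internal quotas we get at most $2m + 3g\ell \leq k$, and Lemma~\ref{lem:quotas} applies.
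\end{proof}

The adversary works in \emph{phases}, and each phase involves only its own bundles. A phase receives a probability vector $p \in [0,1]^\ell$, and its goal is to keep the $p$-weighted average of the solutions small. Intuitively, it repeatedly offers a heavier bundle that conflicts with bundles held by the solutions. Declining such offers lets the optimum grow, and accepting them costs more than it gains. The loss may be only a constant factor, so we compound it over $t^* = \lceil \log_2 R \rceil$ stages.

Let $a_j = 1 + R(p_j + 1/\ell)$, let $a(U) = \prod_{j \in U} a_j$ for $U \subseteq [\ell]$, and let $A = a([\ell])$. Using the AM-GM inequality for the last bound, we have
\begin{equation} \label{eq:a}
	a_j - 1 \geq Rp_j \enspace, \qquad a_j \geq \frac{R}{\ell} \enspace, \qquad A \leq \left(1 + \frac{2R}{\ell}\right)^\ell = \frac{g}{2\ell} \enspace.
\end{equation}

Every bundle of the phase has a \emph{label}. A label is either a pair $(t, U)$ with $0 \leq t < t^*$ and $U \subsetneq [\ell]$, or the \emph{final} label $(t^*, \varnothing)$. We treat $(t, [\ell])$ as another name for $(t + 1, \varnothing)$. A bundle with label $(t, U)$ has weight $A^t a(U)$. If its label is not final and is written with $U \neq [\ell]$, then its \emph{owners} are the indices $j \notin U$ such that $S_j$ currently holds it. Such a bundle is \emph{open} if it has an owner and has been targeted fewer than $g$ times. Once the round of a bundle has ended, its set of owners can only shrink.

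Each round of the phase consists of two steps.
\begin{enumerate}
	\item Start at the label $(0, \varnothing)$. As long as the current label $(t, U)$ is not final and has $2g$ open bundles with the same set $P$ of owners, pick such a group of $2g$ bundles and move to $(t, U \cup P)$.
	\item Present a bundle with the label at which this walk stopped. If no group was picked, the bundle has no targets. Otherwise, let $t$ be the first coordinate of the last label at which a group was picked. The targets are the groups picked at labels with first coordinate $t$.
\end{enumerate}
Thus, if a round has targets, their labels are $(t, U_0), \dotsc, (t, U_{r - 1})$ and the label of the new bundle is $(t, U_r)$, where
\begin{equation} \label{eq:chain}
	\varnothing = U_0 \subsetneq U_1 \subsetneq \dotsb \subsetneq U_r \subseteq [\ell] \enspace.
\end{equation}
The owners of the $i$-th target are $U_i \setminus U_{i - 1}$. In particular, for every $j \in U_r$, the solution $S_j$ holds an entire target. The targets are disjoint, there are at most $\ell$ of them, and only open bundles are targeted, so Lemma~\ref{lem:extendible_solutions} applies.

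Let $C = 2t^* 4^\ell g^{t^* + 1}$ and $W_0 = 2RC$. The phase ends once the total weight $W$ of its bundles reaches $W_0$. All the weights lie in $[1, g^{t^*}]$, so the phase is finite and $W_0 \leq W \leq 2W_0$.

\begin{lemma} \label{lem:phase}
Let $x_j$ be the total weight of the bundles of the phase that $S_j$ holds when the phase ends. Then, $\sum_j p_j x_j \leq 5W/R$.
\end{lemma}
\begin{proof}
We split the bundles held by $S_j$ into four kinds.

\emph{Open bundles owned by $j$.} A bundle with a given non-final label is presented only when this label has fewer than $2g$ open bundles for each set of owners. An older bundle that is not open never becomes open. Thus, each label always has at most $2g \cdot 2^\ell$ open bundles. There are at most $t^* 2^\ell$ non-final labels, so the open bundles weigh at most $C \leq W/(2R)$ in total.

\emph{Other bundles owned by $j$.} Let $x'_j$ be their total weight. Each of them was targeted $g$ times, and $j$ was its owner each time. Whenever a bundle $X$ is targeted, charge the round $Rp_j w(X)/g$ for each owner $j$ of $X$. The total charge is at least $R \sum_j p_j x'_j$. By~\eqref{eq:a}, the charge of a round described by~\eqref{eq:chain} is at most
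\[
	2A^t \sum_{i = 1}^r a(U_{i - 1}) \sum_{j \in U_i \setminus U_{i - 1}} (a_j - 1)
	\leq
	2A^t \sum_{i = 1}^r [a(U_i) - a(U_{i - 1})]
	\leq
	2A^t a(U_r) \enspace.
\]
This is twice the weight of the new bundle. Hence, $\sum_j p_j x'_j \leq 2W/R$.

\emph{Bundles with a label $(t, U)$ such that $j \in U \subsetneq [\ell]$.} By~\eqref{eq:a}, such a bundle weighs at most $A^{t + 1}\ell/R \leq gA^t/(2R)$. By Observation~\ref{obs:drop}, during its round $S_j$ dropped bundles of total weight at least $gA^t$. Since $S_j$ drops each bundle at most once, this kind contributes at most $W/(2R)$ to $x_j$.

\emph{Bundles with the final label.} Let $B_t$ be the total weight of the bundles with label $(t, \varnothing)$ that $S_j$ held at the end of their own round. In the round of a bundle counted by $B_{t + 1}$, the solution $S_j$ dropped at least $g$ bundles with a common label $(t, U)$, where $U \subsetneq [\ell]$. If $U = \varnothing$, these bundles are counted by $B_t$, and the weight $A^{t+1}$ of the new bundle is at most $A/g \leq 1/2$ times their total weight. Otherwise, each of them weighs at least $A^t R/\ell$, and the new weight is at most $A\ell/(gR) \leq 1/(2R)$ times their total weight. Therefore,
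\[
	B_{t + 1} \leq \frac{B_t}{2} + \frac{W}{2R} \enspace.
\]
As $B_0 \leq W$, this kind contributes at most $B_{t^*} \leq 2^{-t^*}W + W/R \leq 2W/R$ to $x_j$.

The four bounds add up to $5W/R$.
\end{proof}

It remains to pass from a weighted average of the solutions to the best one. We do so using Blackwell's approachability argument~\cite{B56}.

\begin{proof}[Proof of Proposition~\ref{prop:solutions}]
Let $\delta = 5/R \leq 1$. Associate with each phase the vector $v \in [-1, 1]^\ell$ given by $v_j = x_j/(2W_0) - \delta$. Lemma~\ref{lem:phase} implies $\langle p, v \rangle \leq 0$. Let $y$ be the sum of the vectors of the previous phases, and let $y^+$ be its coordinate-wise positive part. The adversary chooses $p$ proportional to $y^+$, or arbitrarily if $y^+ = 0$. Then,
\[
	\|(y + v)^+\|_2^2 \leq \|y^+ + v\|_2^2 = \|y^+\|_2^2 + 2\langle y^+, v \rangle + \|v\|_2^2 \leq \|y^+\|_2^2 + \ell \enspace.
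\]
After $N = \lceil \ell/\delta^2 \rceil$ phases, every coordinate of $y$ is at most $\sqrt{\ell N} \leq \delta N$. A solution cannot gain elements of a phase that has ended, and so $w(S_j) \leq 2W_0 \cdot 2\delta N = 20NW_0/R$ for every $j$. On the other hand, $w(OPT) \geq mNW_0$ by Observation~\ref{obs:bundles}.
\end{proof}

\section{Lower Bound for General Memory} \label{sec:memory}

In this section we prove Theorem~\ref{thm:memory}. We use the parameters
\[
	\eps = \frac{1}{(\ell + 1)^2} \enspace, \quad
	\eta = \frac{\eps^2}{96} \enspace, \quad
	s = \left\lceil \frac{16 \log_2 k}{\eps} \right\rceil \enspace, \quad
	m = \left\lfloor \frac{\eta k}{6} \right\rfloor \enspace, \quad
	q = \left\lfloor \left(\frac{\eps k}{42 s}\right)^{1/\ell} \right\rfloor \enspace.
\]
Note that $s \geq 4\ell^3$ because $\ell \leq \log_2 k$.

\begin{proposition} \label{prop:memory}
If $k$ is large enough, $\ell \leq \log_2 k$ and $q \geq s$, then every deterministic $(\ell, \beta)$-memory algorithm has a ratio of at least $mq/(7\ell^3)$ on some instance with $\rho \leq C_k(\beta + 1)$.
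\end{proposition}

When $q \geq s$, the proposition implies Theorem~\ref{thm:memory}, since $m = \Theta(k/\ell^4)$ and $q = \Theta((k/\log k)^{1/\ell})$. When $q < s$, we have $(k/\log k)^{1/\ell} = O(s) = O(\log^3 k)$. This forces $\ell = \Omega(\log k/\log\log k)$, and so the bound claimed by the theorem is $O(k)$. A single bundle with $k$ blocks then proves the theorem, by Lemma~\ref{lem:quotas} and Observation~\ref{obs:bundles}. We assume from now on that $q \geq s$.

The adversary can no longer aim at individual solutions. Instead, it builds trees of stored elements in which every node conflicts with each layer of its subtree. A tree with $\ell + 1$ layers cannot be covered by $\ell$ independent sets, so the algorithm must discard a significant part of it. To make this loss large compared to the weight of the root, a new bundle is placed on top of $q$ trees' worth of nodes. Only one of these $q$ parts is passed on to the next height, which keeps the trees small. Using the same partition into parts in all the blocks would make too many quotas tight together. We avoid this with the next lemma, a variant of the standard probabilistic construction of samplers (see, e.g.,~\cite{Z97}).

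\begin{lemma} \label{lem:partitions}
For every integer $b \geq s$, a set of $qb$ items has $m$ partitions, each into $q$ parts of size $b$, with the following property. For every function $z$ from the items to $[0, 1]$ whose average is at most $\eta$, fewer than $9q/\eps$ of the partitions have a part on which the average of $z$ is at least $\eps/2$.
\end{lemma}
\begin{proof}
Identify the items with $[b] \times \mathbb{Z}_q$. For each partition independently, draw independent uniform shifts $\sigma_1, \dotsc, \sigma_b \in \mathbb{Z}_q$, and take the parts $\{(i, \sigma_i + a) \mid i \in [b]\}$ for $a \in \mathbb{Z}_q$.

Fix a set $Z$ of at most $\eps qb/24$ items, and call a partition \emph{bad} for $Z$ if one of its parts contains at least $\eps b/4$ items of $Z$. The number of items of $Z$ in a given part is a sum of independent indicators with mean at most $\eps b/24$. By the Chernoff bound, such a sum reaches a value $\lambda$ that is at least six times its mean with probability at most $2^{-\lambda}$~\cite[Theorem~4.4]{MU05}. Hence, a partition is bad with probability at most $q2^{-\eps b/4}$. Since $mq \leq k^2 \leq 2^{\eps b/8}$, the probability that at least $9q/\eps$ partitions are bad is at most
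\[
	(mq2^{-\eps b/4})^{9q/\eps} \leq 2^{-9qb/8} < 2^{-qb} \enspace.
\]
By the union bound, some choice of partitions avoids this event for every $Z$.

Given $z$, let $Z$ be the set of items with $z \geq \eps/4$. By Markov's inequality, $|Z| \leq (4\eta/\eps) qb = \eps qb/24$. A part on which $z$ averages at least $\eps/2$ contains at least $\eps b/4$ items of $Z$, so its partition is bad for $Z$.
\end{proof}

\subsection{The Adversary}

Let $t^* = \lceil \log_2 q \rceil$, $b_1 = s$, and $b_h = q$ for $h \geq 2$.

\paragraph{Classes.} Bundles are members of \emph{classes} $(t, \omega)$, where $0 \leq t \leq t^*$ is the \emph{generation} of the class and $\omega$ is a power of $q$. A member has a \emph{height} $h \in \{0, \dotsc, \ell\}$, and its weight is $\omega q^h$. A bundle joins one class when its round begins, and may later join one more. All the notions below are defined separately within each class.

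A member is \emph{active} from the time it joins until it \emph{retires}. It has a counter, initially $0$, and a member of height $r$ is \emph{exhausted} once its counter reaches $D_r = qb_{r + 1}$. An element of a member is \emph{intact} if it is stored and the member is not exhausted. An element that stops being intact never becomes intact again.

\paragraph{Towers.} A member $X$ of height $h \geq 1$ has $qb_h$ \emph{children}, which are members of height $h - 1$. Each child supplies a rooted tree of elements, called a \emph{tower}, and these towers form the \emph{foundation} of $X$. We partition the foundation in $m$ ways using Lemma~\ref{lem:partitions} with $b = b_h$. A tower supplied by a member of height $0$ is just one of its decoys. A tower supplied by a member $Y$ of positive height has a decoy $e$ of $Y$ as its root. If $e$ lies in block $i$, then the subtrees of $e$ are the towers in one part of the $i$-th partition of the foundation of $Y$.

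For $0 \leq r < h$, the \emph{layer} $L_r$ of the foundation of $X$ is the set of its nodes at height $r$. Since $|L_r| = q b_h b_{h - 1} \dotsm b_{r + 1}$, we have $D_r \leq |L_r| \leq sq^h$ and
\begin{equation} \label{eq:layers}
	w(L_0) = s \cdot w(X) \enspace, \qquad w(L_r) = q \cdot w(X) \quad \text{for } 1 \leq r < h \enspace.
\end{equation}
The \emph{damage} of a collection of towers of equal height is the sum, over its layers, of the fraction of nodes that are not intact.

The \emph{descendants} of a member are the member itself, its children, their children, and so on. An active member is \emph{maximal} if it is not a descendant of another active member. It is \emph{available} if it is maximal and at most $\ell$ of its elements are stored.

\paragraph{Rounds.} Suppose that, for some $1 \leq h \leq \ell$, a class of generation less than $t^*$ has $qb_h$ available members of height $h - 1$. The adversary then makes them the children of a new member $X$ of height $h$ in this class, and proceeds as follows.
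\begin{enumerate}
	\item Each child supplies a tower rooted at one of its stored elements. If $h > 1$, the part placed under this root is one of minimum damage in the relevant partition.
	\item Let $L_r^\circ$ be the set of nodes of $L_r$ that are intact at this time. For every $r < h$, the elements of block $i$ of $X$ get the \emph{coarse} quota
	\[
		(L_r^\circ,\ i \bmod \lceil \eta |L_r| \rceil) \enspace.
	\]
	If $h < \ell$, then for every $r < h$ and every part $P$ of the $i$-th partition, viewed as a set of nodes, they also get the \emph{fine} quota
	\[
		(L_r^\circ \cap P,\ \lfloor \eps |L_r \cap P| \rfloor) \enspace.
	\]
	\item The bundle $X$ is presented. Afterwards, the counter of every member with an element in one of the sets $L_r^\circ$ is increased by $1$.
\end{enumerate}
If there is no such class, the adversary presents a \emph{basic} bundle. It has no external quotas, and joins the class $(0, 1)$ with height $0$. The exception is when $N$ basic bundles have already been presented, in which case the stream ends. We choose $N$ later.

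At the end of every round, an active member of height $h$ retires if
\begin{enumerate}
	\item[(a)] none of its elements is stored,
	\item[(b)] it is exhausted, or
	\item[(c)] $h \geq 1$ and the damage of its foundation exceeds $h/(2\ell)$.
\end{enumerate}
If (c) is the only reason for the retirement of a member $X$ of generation $t$, then $X$ is \emph{recycled}: it joins the class $(t + 1, w(X))$ with height $0$. A retired member keeps its counter in its old class, and its elements remain nodes of the towers that contain them.

\subsection{Analysis}

We begin with the basic structure of the construction.

\begin{lemma} \label{lem:structure}
The following statements hold.
\begin{enumerate}
	\item Two active members of a class have no common descendant, unless one is a descendant of the other. In particular, the nodes of a foundation belong to distinct bundles.
	\item When the round of a member of height $h \geq 1$ begins, its foundation has damage at most $(h - 1)/(2\ell)$.
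	\item At most $(\ell + 1)^{t^*} N$ bundles are presented.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is preserved by retirements and by the addition of members of height $0$. Suppose that a member $X$ with children is added, and let $Z$ be another active member. If $Z$ is a descendant of a child of $X$, then it is a descendant of $X$. Otherwise, since the children are maximal, neither $Z$ nor a child is a descendant of the other. By induction, $Z$ then has no common descendant with any child, and hence none with $X$. For the same reason, the children have disjoint sets of descendants, which yields the claim about nodes by induction on the height.

For the second statement, every child is active, so the root of its tower is intact. If $h > 1$, the foundation of the child has damage at most $(h - 1)/(2\ell)$. This damage is the average of the damages of the parts of any one partition, so the chosen part obeys the same bound.

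For the third statement, each member of height $h \geq 1$ increases the counters of its $qb_h = D_{h - 1}$ children, and these counters never exceed $D_{h - 1}$. Thus, a class has no more members of height $h$ than of height $h - 1$. By induction, generation $t$ has at most $\ell^t N$ members of height $0$ and at most $\ell^{t + 1}N$ other members. The number of bundles is therefore at most $\sum_{t = 0}^{t^*} \ell^t N \leq (\ell + 1)^{t^*}N$.
\end{proof}

\begin{lemma} \label{lem:extendible_memory}
The constructed system is $k$-extendible.
\end{lemma}
\begin{proof}
Fix an independent set $T$ and an element $u \notin T$. External quotas contribute at most $\sum_r |L_r| \leq \ell sq^\ell$ to $\back(T, u)$.

To bound their contribution to $\fwd(T, u)$, consider one of the at most two classes of the bundle of $u$, and let $r$ be its height there. We may assume $r < \ell$, as otherwise $u$ is in no foundation of this class. There are at most $D_r \leq sq^{r + 1}$ members $X$ of the class for which $u \in L_r^\circ$. Fix one of them, and assume that $T$ contains an element of $X$, since otherwise $X$ contributes nothing. Recall that $T$ has at most one element in each block of $X$. This element has one coarse quota containing $u$, and at most one fine quota containing $u$.

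The coarse quota is tight for at most $1 + m/(\eta|L_r|) \leq 1 + m/(\eta D_r)$ blocks. The coarse quota of an element of $T \cap X$ also implies $|T \cap L_r^\circ| < \eta|L_r|$. Assign to each tower of the foundation the fraction $z$ of its nodes of height $r$ that lie in $T \cap L_r^\circ$. The average of $z$ is less than $\eta$. If the fine quota of a part $P$ is tight, then the average of $z$ on $P$ is at least $\eps/2$, because $\eps|L_r \cap P| \geq \eps s \geq 1$. By Lemma~\ref{lem:partitions}, this happens for fewer than $9q/\eps$ blocks.

Fine quotas can contain $u$ only if $r \leq \ell - 2$, in which case $qD_r \leq sq^\ell$. Summing over $X$, the class contributes at most
\[
	D_r + \frac{m}{\eta} + \frac{9sq^\ell}{\eps} \leq \frac{m}{\eta} + \frac{10sq^\ell}{\eps} \enspace.
\]
Adding both classes and the internal quotas, we get
\[
	\back(T, u) + \fwd(T, u) \leq m + \ell sq^\ell + \frac{2m}{\eta} + \frac{20sq^\ell}{\eps} \leq \frac{3m}{\eta} + \frac{21sq^\ell}{\eps} \leq k \enspace,
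\]
and Lemma~\ref{lem:quotas} completes the proof.
\end{proof}

The next lemma is where the restriction on the memory forces the algorithm to lose elements.

\begin{lemma} \label{lem:top}
After the retirements of every round, each class has at most $\beta$ active members of height $\ell$.
\end{lemma}
\begin{proof}
Write $M$ as the union of independent sets $S_1, \dotsc, S_\ell$ and a buffer. Give each stored element outside the buffer a \emph{color} $j$ such that it belongs to $S_j$. Assume that the lemma fails. Active members of equal height have no common descendants, so there is an active member $X$ of height $\ell$ none of whose descendants meets the buffer.

Let $x_\ell$ be a stored element of $X$. Let $x_{\ell - 1}, \dotsc, x_0$ be a uniformly random root-to-leaf path in a uniformly random tower of its foundation. Each $x_r$ with $r < \ell$ is uniform in $L_r$. Hence, the probability that one of these nodes is not intact is at most the damage of the foundation, which is at most $1/2$.

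Next, fix $r < r' \leq \ell$, and condition on $x_{r'}$ being a particular intact element of color $j$. If $r' < \ell$, then $x_r$ is uniform among the nodes of height $r$ in the part placed under $x_{r'}$. Those of them that are intact now were also intact when the quotas of $x_{r'}$ were defined. Since $S_j$ obeys the fine quota of $x_{r'}$ for this part, $x_r$ is intact and has color $j$ with probability at most $\eps$. If $r' = \ell$, the coarse quota of $x_\ell$ bounds the same probability by $\eta \leq \eps$.

As $1/2 + \binom{\ell + 1}{2}\eps < 1$, with positive probability $x_0, \dotsc, x_\ell$ are all intact and have distinct colors. This is impossible with $\ell$ colors.
\end{proof}

A bundle that has a stored element when the stream ends must be, in its last class, active, exhausted, or of generation $t^*$. The next three lemmata bound the weights of these three kinds. Let $W$ be the total weight of all the presented bundles, and note that $W \geq N$.

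\begin{lemma} \label{lem:active}
There is an integer $C$, depending only on $k$, such that the members of generations less than $t^*$ that are active when the stream ends weigh at most $C(\beta + 1)$ in total.
\end{lemma}
\begin{proof}
A bundle with more than $\ell$ stored elements must meet the buffer, so there are at most $\beta$ such bundles. When the stream ends, each class under consideration has fewer than $q^2$ available members of each height below $\ell$. Together with Lemma~\ref{lem:top}, this shows that it has at most $2\beta + \ell q^2$ maximal members. Every active member is a descendant of a maximal one, and a member has at most $(q^2 + 1)^\ell$ descendants. Finally, all the weights are at most $q^{\ell t^*}$, and so at most $t^*(\ell t^* + 1)$ of these classes are non-empty. Apart from $\beta$, all these quantities are bounded in terms of $k$.
\end{proof}

We now set $N = qC(\beta + 1)$, which makes the bound of Lemma~\ref{lem:active} at most $W/q$.

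\begin{lemma} \label{lem:exhausted}
The total weight of the exhausted members is at most $\ell W/q$.
\end{lemma}
\begin{proof}
Whenever the counter of a member $Y$ of height $r$ increases, charge the current round $w(Y)/D_r$. An exhausted member causes a total charge equal to its weight. By~\eqref{eq:layers}, the round of a bundle $X$ of height $h$ is charged at most $\sum_{r < h} w(L_r)/D_r = h \cdot w(X)/q$.
\end{proof}

\begin{lemma} \label{lem:recycled}
The total weight of the members of generation $t^*$ is at most $5\ell^3 W/q$.
\end{lemma}
\begin{proof}
Let $B_t$ be the total weight of the members of height $0$ in generation $t$. Consider a recycled member $X$ of generation $t$. By Lemma~\ref{lem:structure}, the damage of its foundation grew by more than $1/(2\ell)$ while $X$ was active. Let $\lambda_0(X)$ be the weight of the nodes of $L_0$ that stopped being intact during this time, and let $\lambda_+(X)$ be the corresponding weight in the other layers. By~\eqref{eq:layers},
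\[
	w(X) \leq 2\ell\left(\frac{\lambda_0(X)}{s} + \frac{\lambda_+(X)}{q}\right) \enspace.
\]

We sum this inequality over $X$. Within a class, an element stops being intact at most once. At that moment it lies in the foundation of at most one active member of each positive height, by Lemma~\ref{lem:structure}. Thus, it is counted at most $\ell$ times. Moreover, at most $\ell$ different elements of a member ever serve as nodes in the class. Indeed, every node was originally chosen as a stored root of a tower, and a member has at most $\ell$ stored elements when it first supplies a tower. The members of positive height weigh at most $W$ in total, and therefore
\[
	B_{t + 1} \leq 2\ell^3\left(\frac{B_t}{s} + \frac{W}{q}\right) \leq \frac{B_t}{2} + \frac{2\ell^3 W}{q} \enspace.
\]
Since $B_0 \leq W$, we get $B_{t^*} \leq 2^{-t^*}W + 4\ell^3W/q \leq 5\ell^3W/q$. The lemma follows because generation $t^*$ has only members of height $0$.
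\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
The instance is $k$-extendible by Lemma~\ref{lem:extendible_memory}. By Observation~\ref{obs:bundles}, the output contains at most one element of each bundle. By the last three lemmata, its weight is at most $(1 + \ell + 5\ell^3)W/q \leq 7\ell^3W/q$, whereas $w(OPT) = mW$. Finally, Lemma~\ref{lem:structure} gives $\rho \leq m(\ell + 1)^{t^*}qC(\beta + 1)$, which is at most $C_k(\beta + 1)$ for a suitable $C_k$.
\end{proof}

\section{Conclusion}

We have shown that, for $\ell \leq \log_2 k$, the best ratio of a deterministic algorithm whose stored elements fit into $\ell$ independent sets of a $k$-extendible system is $k^{1 + 1/\ell}$ up to a $\polylog k$ factor. For algorithms that maintain $\ell$ separate solutions we have determined the ratio up to a constant factor, and a modulo $\ell$ split attains it. These lower bounds measure memory in independent sets. They do not rule out better ratios for semi-streaming algorithms that store more than $\log_2 k$ such sets.

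Two questions remain within our models. The first is whether regrouping and merging really improve on $\Theta(\ell \cdot k^{1 + 1/\ell})$, or whether the gap between our two theorems is an artifact of the proof. The second is which subclasses of $k$-extendible systems allow a deterministic single-solution algorithm to achieve a ratio of $O(k)$, as $k$-matchoids do.

\begin{thebibliography}{99}

\bibitem{A11}
B.~V. Ashwinkumar.
Buyback problem -- approximate matroid intersection with cancellation costs.
In \emph{ICALP}, 2011. arXiv:1009.5037.

\bibitem{B56}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.

\bibitem{BFLS26}
N.~Buchbinder, M.~Feldman, S.~Liu, and S.~Sarkar.
Semi-streaming algorithms for submodular maximization under random arrival order.
arXiv:2605.14296, 2026.

\bibitem{CK15}
A.~Chakrabarti and S.~Kale.
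Submodular maximization meets streaming: matchings, matroids, and more.
\emph{Mathematical Programming}, 154:225--247, 2015.

\bibitem{CGQ15}
C.~Chekuri, S.~Gupta, and K.~Quanrud.
Streaming algorithms for submodular function maximization.
In \emph{ICALP}, 2015. arXiv:1504.08024.

\bibitem{CTV15}
A.~Chiplunkar, S.~Tirodkar, and S.~Vishwanathan.
On randomized algorithms for matching in the online preemptive model.
In \emph{ESA}, 2015. arXiv:1412.8615.

\bibitem{CS14}
M.~Crouch and D.~M. Stubbs.
Improved streaming algorithms for weighted matching, via unweighted matching.
In \emph{APPROX/RANDOM}, 2014.

\bibitem{ELSW13}
L.~Epstein, A.~Levin, D.~Segev, and O.~Weimann.
Improved bounds for online preemptive matching.
In \emph{STACS}, 2013. arXiv:1207.1788.

\bibitem{FH19}
M.~Feldman and R.~Haba.
Almost optimal semi-streaming maximization for $k$-extendible systems.
arXiv:1906.04449, 2019.

\bibitem{FHK17}
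M.~Feldman, C.~Harshaw, and A.~Karbasi.
Greed is good: near-optimal submodular maximization via greedy optimization.
In \emph{COLT}, 2017.

\bibitem{FNSZ22}
M.~Feldman, A.~Norouzi-Fard, O.~Svensson, and R.~Zenklusen.
Submodular maximization subject to matroid intersection on the fly.
In \emph{ESA}, 2022. arXiv:2204.05154.

\bibitem{HKFK20}
R.~Haba, E.~Kazemi, M.~Feldman, and A.~Karbasi.
Streaming submodular maximization under a $k$-set system constraint.
In \emph{ICML}, 2020. arXiv:2002.03352.

\bibitem{HIMT02}
M.~M. Halld\'orsson, K.~Iwama, S.~Miyazaki, and S.~Taketomi.
Online independent sets.
\emph{Theoretical Computer Science}, 289(2):953--962, 2002.

\bibitem{M06}
J.~Mestre.
Greedy in approximation algorithms.
In \emph{ESA}, 2006.

\bibitem{MU05}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{Z97}
D.~Zuckerman.
Randomness-optimal oblivious sampling.
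\emph{Random Structures \& Algorithms}, 11(4):345--367, 1997.

\end{thebibliography}

\end{document}
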